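\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Fe}{F^{\mathrm{e}}}
\newcommand{\re}{\operatorname{Re}}

\title{Semi-Explicit Double-Barrier Strategies for Spectrally Negative L\'evy Processes with Renewal Control Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} A spectrally negative L\'evy process with finite mean can be pushed up at any time, and down only at the epochs of an independent renewal process. Costs are discounted, convex in the state and proportional in the controls. For every inter-arrival law with finite mean, we define two constant barriers through an average of the scale function. When the barriers are correctly ordered, we bound the loss of the resulting strategy, relative to all admissible strategies, in terms of a mixing coefficient that vanishes for Poisson epochs. If the inter-arrival times have bounded mean residual life and are scaled by a small factor $h$, the loss is $O(e^{-\kappa/\sqrt h})$, provided that the process has a Gaussian part or the inter-arrival law is spread out. In the Gaussian case this covers constant inter-arrival times. Below the upper barrier, a scale-function formula gives the value function with the same accuracy, up to a term that averages to zero over the state of the renewal process. For Brownian motion with quadratic cost and constant inter-arrival times, we find the exact exponential order of that term.

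\section{Introduction}
We consider the minimization of the expected net present value (NPV) of costs for a spectrally negative L\'evy process $X$ that can be moved in both directions. A convex running cost $f$ is discounted at rate $q$, and each unit of upward or downward control costs $C_U$ or $C_D$. Upward control is always available. Downward control is available only at certain dates, as when stock can be bought at will but sold only on market days or when a buyer appears.

Yamazaki and Zhang \cite{YZ} solved this problem for Poisson dates. They showed that two constant barriers are optimal and expressed the solution through the scale function $W^{(q)}$ of $X$. They also remarked that they knew of no explicit solution for any other type of random dates, and motivated the Poisson model partly as a proxy for constant inter-arrival times. The obstacle is that the time since the last date becomes a second state variable. The lower barrier can then depend on it, and one faces a parabolic free-boundary problem.

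We show that, under mild conditions and for frequent dates, this dependence has an exponentially small effect, and that the rest of the problem has a semi-explicit solution. Let the dates form a renewal process. Its inter-arrival law enters our solution only through a positive random variable $\chi$, an overshoot whose Laplace transform is given by a Spitzer series. Put
\begin{equation}\label{eq:intro}
\Gamma(a,b)=C_U+C_D+\int_a^\infty \big(f'(y)+qC_U\big)\,\E\big[W^{(q)}(b+\chi-y)\big]\,\diff y .
\end{equation}
Choose $a^*$ so that the minimum of $\Gamma(a^*,\cdot)$ is zero, and let $b^*$ be a minimizer.

Theorem \ref{thm:main} holds for every inter-arrival law with finite mean for which $a^*<b^*$. It bounds the loss of the strategy with these barriers, and the error of a formula for the value function below $b^*$. The bound is zero for Poisson dates, which recovers the optimality theorem of \cite{YZ}. Theorem \ref{thm:rates} evaluates the bound when the inter-arrival times are scaled by a small factor $h$, in which case $a^*<b^*$ is automatic. For laws with bounded mean residual life, the loss is $O(e^{-\kappa/\sqrt h})$ if $X$ has a Gaussian part or the law is spread out. For constant inter-arrival times $h$ and Gaussian coefficient $\sigma>0$, it is
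\[
O\Big(\exp\Big(-\frac{d}{\sigma}\sqrt{\frac{2\pi}{h}}\Big)\Big)
\]
for every $d$ smaller than the width of the optimal band under continuous control. When $X$ has bounded variation, there are non-Poisson dates for which our strategy is exactly optimal. We do not determine the exactly optimal strategy in general.

The problem with both controls unrestricted was solved in \cite{BY}, and for two-sided jumps in \cite{MO}. Related problems with Poisson dates are treated in \cite{MNP,NY,PYZ,Saa}, and convergence to continuous control is proved in \cite{LS,NY}. Constant inter-arrival times are commonly approached through Erlang approximations \cite{ACWW,LYZ}, or through the leading correction to the continuous-time solution, as in \cite{DW} for optimal stopping. Our error, in the cases above, is smaller than every power of $h$.

Several of our tools have precedents. For Poisson observations, the passage from continuous to discrete monitoring by an independent random shift is due to Albrecher and Ivanovs \cite{AI}. Corrections by a limiting overshoot, with exponentially small remainders, are classical for random walks between \emph{given} boundaries; see Siegmund \cite{Sie} and Lotov \cite{Lot}. Our contribution is the criterion \eqref{eq:intro} for the two-sided control problem and the comparison with all admissible strategies, including those that track the time since the last date. We proceed as follows.
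\begin{enumerate}
\item We remove the upward control and flatten the running cost below a level $a$. The marginal cost of an upper barrier in this auxiliary problem is computed from $W^{(q)}$ and $\chi$.
\item We select $(a^*,b^*)$ so that the marginal cost has the right value at $b^*$ exactly, and the right value below $a^*$ on average over the state of the renewal process.
\item Since $X$ has no upward jumps, it must climb continuously from $a^*$ to $b^*$ before a date can matter. During the climb the renewal process forgets its state, so the averaged condition is nearly a pointwise one.
\item A maximum principle extends the approximate optimality conditions to the whole line, and a verification argument gives the bound.
\end{enumerate}

Section \ref{sec:problem} formulates the problem, Section \ref{sec:barrier} constructs the barriers, and Section \ref{sec:verif} proves the general bound. Section \ref{sec:fast} treats frequent dates and Section \ref{sec:example} works out the Brownian example. Three technical proofs are in the appendix.

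Throughout, $f'$ is the right derivative, and an expression containing the factor $e^{-q\tau}$ is zero on $\{\tau=\infty\}$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

\section{Problem formulation}\label{sec:problem}
Let $X$ be a spectrally negative L\'evy process that is not the negative of a subordinator. Its Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(-\infty,0)}\big(e^{\theta z}-1-\theta z1_{\{z>-1\}}\big)\,\Pi(\diff z),\qquad \re\theta\ge0 .
\]
If $X$ has bounded variation, it is a drift $\delta t$, with $\delta>0$, minus a subordinator.

The \emph{dates} $T_1<T_2<\cdots$ form a renewal process independent of $X$, which we call the \emph{clock}. Its inter-arrival law $F$ is a probability measure on $(0,\infty)$ with finite mean $m_F$. We write $\overline F(t)=F((t,\infty))$. An \emph{age} is a number $s\ge0$ with $\overline F(s)>0$. Under $\PP_{s,x}$ we have $X(0)=x$, and $T_1$ has the residual law $F_s$ with tail $\overline F(s+t)/\overline F(s)$.

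Let $A(t)$ be the age at time $t$. It equals $s+t$ before $T_1$ and $t-T_n$ on $[T_n,T_{n+1})$. The pair $(A,X)$ is strong Markov with respect to the usual augmentation $\mathbb F=(\mathcal F(t))$ of its filtration. Let $B(t)$ be the time from $t$ to the first date strictly after $t$. If $A(0)$ has the equilibrium law $\Fe(\diff s)=\overline F(s)\,\diff s/m_F$, then $A(t)$ and $B(t)$ each have law $\Fe$ for all $t$. We denote this stationary start, with $X(0)=0$, by $\overline\PP$. Without subscripts, $\PP$ means $\PP_{0,0}$.

A strategy $\pi=(R,L)$ is a pair of non-decreasing, c\`adl\`ag, $\mathbb F$-adapted processes with $R(0-)=L(0-)=0$, where $L$ changes only by jumps at the dates. The controlled process is $Y=X+R-L$. For $q>0$ and $C_U,C_D\in\R$, the NPV of costs is
\[
v^\pi(s,x)=\E_{s,x}\Big[\int_0^\infty e^{-qt}f(Y(t))\,\diff t\Big]+C_U|R|_q+C_D|L|_q,
\qquad |R|_q\coloneqq\E_{s,x}\Big[\int_{[0,\infty)}e^{-qt}\,\diff R(t)\Big].
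\]
The strategy is \emph{admissible} if $|R|_q$, $|L|_q$ and $\E_{s,x}[\int_0^\infty e^{-qt}|f(Y(t))|\,\diff t]$ are finite. The value function $v(s,x)$ is the infimum of $v^\pi(s,x)$ over admissible strategies.

The following assumption is in force throughout. It is implied by the assumptions of \cite{YZ}.
\begin{assumption}\label{asm}
\begin{itemize}
\item[(1)] $C\coloneqq C_U+C_D>0$ and $\E|X(1)|<\infty$.
\item[(2)] $f$ is convex and $|f(x)|\le K(1+|x|)^p$ for some $p\ge1$.
\item[(3)] $f'(-\infty)<-qC_U$ and $f'(\infty)>qC_D$.
\end{itemize}
\end{assumption}

Put $\tilde f(x)=f(x)+qC_Ux$ and $\bar a=\inf\{x:\tilde f'(x)\ge0\}\in\R$. Then $\tilde f'<0$ on $(-\infty,\bar a)$ and $\tilde f'(\infty)>qC$. Adding a constant to $f$ changes none of our conclusions, so we assume $\tilde f\ge0$. Fubini's theorem gives
\begin{equation}\label{eq:balance}
|R|_q-|L|_q=q\,\E_{s,x}\Big[\int_0^\infty e^{-qt}Y(t)\,\diff t\Big]-x-\frac{\psi'(0+)}{q}.
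\end{equation}
It is therefore equivalent to minimize
\begin{equation}\label{eq:J}
J^\pi(s,x)\coloneqq v^\pi(s,x)+C_U\Big(x+\frac{\psi'(0+)}q\Big)=\E_{s,x}\Big[\int_0^\infty e^{-qt}\tilde f(Y(t))\,\diff t\Big]+C|L|_q .
\end{equation}

\section{Double-barrier strategies}\label{sec:barrier}
For $a<b$, the \emph{double-barrier strategy} $\pi_{a,b}$ reflects the process upwards at $a$ in the classical sense. At each date it pushes the process down to $b$ if it is above $b$. Its NPV of costs is denoted by $v_{a,b}(s,x)$.

\subsection{Scale functions and fluctuation identities}
We use the following facts from \cite[Theorem 3.12, Section 8.1 and Corollary 8.9]{Kyp}. The passage time $\tau_y^+=\inf\{t\ge0:X(t)>y\}$ satisfies $X(\tau^+_y)=y$ when it is finite, and
\begin{equation}\label{eq:passage}
\E\big[e^{-z\tau_y^+}\big]=e^{-\Phi(z)y},\qquad y\ge0,\ \re z>0 .
\end{equation}
Here $\Phi$ is the analytic extension of the right inverse of $\psi$, so $\psi(\Phi(z))=z$ and $\re\Phi(z)\ge\Phi(\re z)>0$. We write $\Phi_q=\Phi(q)$. If $e_q$ is an independent exponential time with rate $q$, the supremum of $X$ over $[0,e_q]$ is exponential with rate $\Phi_q$.

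The scale function $W^{(q)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is continuous and increasing, with Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi_q$. We put $\overline W^{(q)}(x)=\int_0^xW^{(q)}(y)\,\diff y$. The resolvent of $X$ is
\begin{equation}\label{eq:resolvent}
Ug(x)\coloneqq\E\Big[\int_0^\infty e^{-qt}g(x+X(t))\,\diff t\Big]=\int_\R g(y)\big(\Phi'(q)e^{-\Phi_q(y-x)}-W^{(q)}(x-y)\big)\,\diff y .
\end{equation}

Let $S_b=\inf\{T_n:n\ge1,\ X(T_n)>b\}$ be the first date at which $X$ exceeds $b$. Under the Esscher transform with parameter $\Phi_q$, the law of the clock is unchanged and $X$ drifts to $+\infty$, so $S_b$ is finite. Hence, for any law of $T_1$ and $X(0)=x$,
\begin{equation}\label{eq:esscher}
\E\big[e^{-qS_b+\Phi_qX(S_b)}\big]=e^{\Phi_qx}.
\end{equation}
We define the \emph{overshoot} $\chi$ by
\[
\PP(\chi\in\diff y)=\frac1c\,\overline\E\big[e^{-qS_0};X(S_0)\in\diff y\big],\qquad c\coloneqq\overline\E\big[e^{-qS_0}\big].
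\]
It is the first positive value of $X$ seen by a stationary clock, given that one is seen before $e_q$. By \eqref{eq:esscher}, $c>0$ and
\begin{equation}\label{eq:c}
\E\big[e^{\Phi_q\chi}\big]=1/c .
\end{equation}
With $T_0=0$, let $M=\max\{X(T_n):n\ge0,\ T_n\le e_q\}$ under $\PP$.

\begin{lemma}\label{lem:chi}
If $\chi$ and $M$ are independent, then $\chi+M$ is exponential with rate $\Phi_q$. Consequently, for $\theta>-\Phi_q$,
\begin{equation}\label{eq:spitzer}
\E\big[e^{-\theta\chi}\big]=\frac{\Phi_q}{\Phi_q+\theta}\exp\Big(\sum_{n\ge1}\frac1n\,\E\Big[e^{-qT_n}\big(1-e^{-\theta X(T_n)^+}\big)\Big]\Big).
\end{equation}
\end{lemma}
\begin{proof}
Under $\overline\PP$, let $M^\circ$ be the largest value of $X$ at a date in $(0,e_q]$, with $\max\emptyset=-\infty$. For $y\ge0$ we have $X\le y$ on $[0,\tau_y^+]$. Since $\tau_y^+$ is independent of the clock, the age at that time still has law $\Fe$. Hence $\overline\PP(M^\circ>y)=ce^{-\Phi_qy}$. On the other hand, the strong Markov property at $S_0$ shows that, given $M^\circ>0$, the variable $M^\circ$ has the law of $\chi+M$. This proves the first claim. Spitzer's identity \cite{Spi}, applied to the random walk $X(T_n)$ killed at $e_q$, says that $\E[e^{-\theta M}]$ is the reciprocal of the exponential in \eqref{eq:spitzer}.
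\end{proof}

\begin{remark}\label{rem:erlang}
Let $F$ be the Erlang law with $k$ phases of rate $r$, and put $r_j=r(1-e^{2\pi ij/k})$. Then $\sum_n n^{-1}\PP(T_n\in\diff t)=t^{-1}(\sum_{j=0}^{k-1}e^{-r_jt}-ke^{-rt})\,\diff t$. The Wiener--Hopf formula $\exp\int_0^\infty t^{-1}e^{-zt}\E[1-e^{-\theta X(t)^+}]\,\diff t=1+\theta/\Phi(z)$ turns \eqref{eq:spitzer} into
\[
\E\big[e^{-\theta\chi}\big]=\Big(1+\frac{\theta}{\Phi(q+r)}\Big)^{-k}\prod_{j=1}^{k-1}\Big(1+\frac\theta{\Phi(q+r_j)}\Big),\qquad\theta\ge0 .
\]
In particular, for Poisson dates $\chi$ is exponential with rate $\Phi(q+r)$.
\end{remark}

\subsection{Candidate barriers}
For $a\le\bar a$, the flattened cost $\tilde f(\cdot\vee a)$ has derivative $g_a\coloneqq\tilde f'1_{[a,\infty)}$. Define
\[
H_a(x)=-\int_a^\infty W^{(q)}(x-y)\tilde f'(y)\,\diff y,\qquad k_a=\Phi'(q)\int_a^\infty e^{-\Phi_qy}\tilde f'(y)\,\diff y .
\]
The function $H_a$ is continuous, zero on $(-\infty,a]$ and non-decreasing on $(-\infty,\bar a]$. Since the kernel in \eqref{eq:resolvent} is non-negative, $|H_a(x)|\le Ke^{\Phi_qx}$. Moreover,
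\begin{equation}\label{eq:Ug}
Ug_a(x)=k_ae^{\Phi_qx}+H_a(x),\qquad U|g_a|(x)\le K(1+x^+)^{p-1}.
\end{equation}
These bounds are locally uniform in $a$. For $b\in\R$ we set
\[
\Gamma_\infty(a,b)=C-H_a(b),\qquad \Gamma(a,b)=\E\big[\Gamma_\infty(a,b+\chi)\big].
\]
This is the function \eqref{eq:intro}. It is finite and jointly continuous by \eqref{eq:c}. For Poisson dates with rate $r$, Remark \ref{rem:erlang} shows that it is $\Phi(q+r)/r$ times the function $\Gamma$ of \cite{YZ}.

We work with the marginal cost of an upper barrier $b$ in the problem with flattened cost and no upward control, namely
\begin{equation}\label{eq:u}
u_{a,b}(s,x)\coloneqq\E_{s,x}\Big[\int_0^{S_b}e^{-qt}g_a(X(t))\,\diff t+Ce^{-qS_b}\Big].
\end{equation}

\begin{lemma}\label{lem:identities}
Let $a\le\bar a$ and $b\in\R$.
\begin{enumerate}
\item[(1)] There is a Borel function $\varphi$ with $|\varphi|\le C+U|g_a|(b)+|H_a(b)|$ and $\int\varphi\,\diff\Fe=c\,\Gamma(a,b)$ such that
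\[
u_{a,b}(s,x)=H_a(x)+\E_{s,x}\big[e^{-q\tau_b^+}\varphi(B(\tau_b^+))\big],\qquad x\le b .
\]
\item[(2)] The function $\Gamma(a,\cdot)$ is continuously differentiable. With $\varrho=\E[e^{-qS_0}]<1$,
\[
u_{a,b}(0,b)-C=(1-\varrho)\Big(\frac1{\Phi_q}\frac{\partial}{\partial b}\Gamma(a,b)-\Gamma(a,b)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By the strong Markov property, and then \eqref{eq:Ug} and \eqref{eq:esscher},
\begin{equation}\label{eq:u2}
\begin{split}
u_{a,b}(s,x)&=Ug_a(x)+\E_{s,x}\big[e^{-qS_b}\big(C-Ug_a(X(S_b))\big)\big]\\
&=H_a(x)+\E_{s,x}\big[e^{-qS_b}\Gamma_\infty(a,X(S_b))\big].
\end{split}
\end{equation}
Let $\varphi(t)$ be the last expectation when $X(0)=b$ and $T_1=t$. Formula \eqref{eq:u2} also holds for this start, which gives the bound on $\varphi$. Averaging $t$ over $\Fe$ gives $c\,\Gamma(a,b)$, by the definition of $\chi$. For $x\le b$ we have $X\le b$ on $[0,\tau_b^+]$, so the claim follows from the strong Markov property at $\tau_b^+$.

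(2) Let $G=Ug_a-C$ and $\Lambda(\diff y)=\E[e^{-qS_0};X(S_0)\in\diff y]$. The first line of \eqref{eq:u2} gives
\begin{equation}\label{eq:D}
D(b)\coloneqq u_{a,b}(0,b)-C=G(b)-\int G(b+y)\,\Lambda(\diff y).
\end{equation}
By \eqref{eq:Ug} and \eqref{eq:esscher}, $D$ is continuous and of polynomial growth. Decomposing at $S_0$, the law $\mu_M$ of $M$ satisfies
\begin{equation}\label{eq:ladder}
\mu_M-\Lambda*\mu_M=(1-\varrho)\delta_0 .
\end{equation}
Convolve \eqref{eq:ladder} with the law of $\chi$, use Lemma \ref{lem:chi}, and integrate $G(b+\cdot)$. This gives
\[
\Phi_qe^{\Phi_qb}\int_b^\infty e^{-\Phi_qy}D(y)\,\diff y=(1-\varrho)\,\E[G(b+\chi)]=(1-\varrho)\Big(\frac{k_a}{c}e^{\Phi_qb}-\Gamma(a,b)\Big).
\]
Now multiply by $e^{-\Phi_qb}$ and differentiate.
\end{proof}

In \eqref{eq:J}, a unit of upward control is free and a unit of downward control costs $C$. We therefore want the marginal cost to be $0$ below $a$, and to be $C$ at $b$ on a date. By Lemma \ref{lem:identities}, the first requirement holds on average over the age, and the second holds exactly, under the condition
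\[
\mathfrak C:\qquad \Gamma(a^*,b^*)=\min_{b\in\R}\Gamma(a^*,b)=0 .
\]

\subsection{Existence of candidate barriers}
\begin{proposition}\label{prop:exist}
There exist $a^*<\bar a$ and $b^*\in\R$ that satisfy $\mathfrak C$, and $a^*$ is unique. The same holds with $\Gamma_\infty$ in place of $\Gamma$.
\end{proposition}
\begin{proof}
By \eqref{eq:Ug} and \eqref{eq:c},
\begin{equation}\label{eq:tails}
\Gamma(a,b)=C+\frac{k_a}{c}e^{\Phi_qb}-\E[Ug_a(b+\chi)],\qquad |\Gamma(a,b)-C|\le\frac Kc\,e^{\Phi_qb}.
\end{equation}
On $(-\infty,\bar a]$ the map $a\mapsto k_a$ is continuous and strictly increasing, from $-\infty$ to $k_{\bar a}>0$. Let $a_0$ be its zero. Uniformly for $a$ in compact subsets of $(a_0,\bar a]$, the function $\Gamma(a,b)$ tends to $\infty$ as $b\to\infty$ and to $C$ as $b\to-\infty$. Hence $\underline\Gamma(a)\coloneqq\inf_b\Gamma(a,b)$ is continuous on $(a_0,\bar a]$.

We have $\underline\Gamma(\bar a)\ge C>0$. By Fatou's lemma, $\limsup_{b\to\infty}\Gamma(a_0,b)\le C-\tilde f'(\infty)/q<0$, so $\underline\Gamma(a)<0$ for some $a>a_0$. Thus $\underline\Gamma$ has a zero $a^*\in(a_0,\bar a)$. The infimum is attained there because both limits in $b$ are positive.

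If $(a^*,b^*)$ satisfies $\mathfrak C$, then $\PP(b^*+\chi>a^*)>0$, since otherwise $\Gamma(a^*,b^*)=C$. For $a<a^*$ it follows that
\[
\Gamma(a,b^*)=\int_a^{a^*}\tilde f'(y)\,\E[W^{(q)}(b^*+\chi-y)]\,\diff y<0 .
\]
This proves uniqueness. For $\Gamma_\infty$, take $\chi=0$ and $c=1$.
\end{proof}

We denote the pair obtained from $\Gamma_\infty$ by $(a_\infty,b_\infty)$, where $b_\infty$ is the smallest minimizer. This is the tangency condition that selects the optimal barriers under continuous control in \cite{BY}. Since $\Gamma_\infty(a,b)=C$ for $b\le a$,
\[
\ell_\infty\coloneqq b_\infty-a_\infty>0 .
\]
The function $a\mapsto\inf_b\Gamma_\infty(a,b)$ is non-decreasing, so it is negative for $a<a_\infty$ and positive on $(a_\infty,\bar a]$. As $\Gamma$ is an average of $\Gamma_\infty$, we get $a^*\le a_\infty$ for every clock.

\section{Verification}\label{sec:verif}
We measure the memory of the clock during a climb of height $d\ge0$ by
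\begin{equation}\label{eq:eps}
\varepsilon(d)\coloneqq\sup_s\sup_{|\varphi|\le1}\Big|\E_{s,0}\Big[e^{-q\tau_d^+}\Big(\varphi(B(\tau_d^+))-\int\varphi\,\diff\Fe\Big)\Big]\Big| ,
\end{equation}
where $s$ ranges over ages and $\varphi$ over Borel functions. This coefficient does not involve $f$, $C_U$ or $C_D$. Clearly $\varepsilon\le2$, and the strong Markov property at $\tau^+_{d'}$ gives
\begin{equation}\label{eq:epsmono}
\varepsilon(d+d')\le e^{-\Phi_qd'}\varepsilon(d),\qquad d,d'\ge0 .
\end{equation}
We also put $\beta=\int e^{-qt}F(\diff t)<1$.

In the lemmas of this section, $(a,b)=(a^*,b^*)$ satisfies $\mathfrak C$, and $\eta>0$ and $d$ are such that
\begin{equation}\label{eq:eta}
|a^*|+|b^*|\le1/\eta,\qquad 0\le d\le b^*-a^*-\eta .
\end{equation}
Such an $\eta$ exists whenever $0\le d<b^*-a^*$. Decreasing $\eta$, we may assume $\eta\le\bar a-a_\infty$, so that $a+\eta\le\bar a$. Constants $K$ depend only on $\eta$, the law of $X$, $f$, $q$, $C_U$ and $C_D$. In particular, they do not otherwise depend on the clock.

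Write $u=u_{a,b}$ and $g=g_a$. Lemma \ref{lem:identities} and $\mathfrak C$ give $u(0,b)=C$ and
\begin{equation}\label{eq:wave}
|u(s,x)-H_a(x)|\le K\varepsilon(b-x),\qquad \int u(s,x)\,\Fe(\diff s)=H_a(x),\qquad x\le b .
\end{equation}
The function $\hat u(x)\coloneqq u(0,x\wedge b)$ is bounded, and it equals $C$ above $b$. Hence, for every stopping time $\tau$, the strong Markov property in \eqref{eq:u} gives
\begin{multline}\label{eq:onestep}
u(s,x)=\E_{s,x}\Big[\int_0^{\tau\wedge T_1}e^{-qt}g(X(t))\,\diff t+e^{-q\tau}u(A(\tau),X(\tau))1_{\{\tau<T_1\}}\\
+e^{-qT_1}\hat u(X(T_1))1_{\{T_1\le\tau\}}\Big].
\end{multline}

The estimate \eqref{eq:wave} is useful only away from $b$, and the flattened cost is not convex. Nevertheless, the slope conditions for optimality hold everywhere up to a small error.

\begin{lemma}\label{lem:slopes}
There is a number $\Delta\le K\varepsilon(d)$ such that
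\begin{enumerate}
\item[(1)] $u(s,x)\ge-\Delta$ for all $s$ and $x$, and $|u(s,x)|\le\Delta$ for $x\le a$;
\item[(2)] $u(0,x)\le C+\Delta$ for $x\le b$, and $u(0,x)\ge C-\Delta$ for $x\ge b$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:wave} and \eqref{eq:epsmono}, there is $\omega\le K\varepsilon(d)$ with $|u(s,x)-H_a(x)|\le\omega$ for all $x\le a+\eta$. Put $\nabla_\zeta(s,x)=u(s,x+\zeta)-u(s,x)$ for $0\le\zeta\le\eta$. Since $H_a$ is non-decreasing up to $a+\eta$, we have $\nabla_\zeta(s,x)\ge-2\omega$ for $x\le a$.

Let $\tau=\inf\{t\ge0:X(t)\le a\}$. Apply \eqref{eq:onestep} to $X+\zeta$ and to $X$, with this same $\tau$, and subtract. Before $\tau$ we have $g(X+\zeta)\ge g(X)$, because $g$ is non-decreasing on $[a,\infty)$. Moreover,
\[
\hat u(y+\zeta)-\hat u(y)=\nabla_{\zeta'}(0,y),\qquad\text{where }\zeta'=\zeta\wedge(b-y)^+\in[0,\eta].
\]
Taking $y=X(T_1)$, we obtain
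\[
\nabla_\zeta(s,x)\ge\E_{s,x}\big[-2\omega e^{-q\tau}1_{\{\tau<T_1\}}+e^{-qT_1}\nabla_{\zeta'}(0,X(T_1))1_{\{T_1\le\tau\}}\big].
\]
After $n$ iterations, the remainder is at most $2\sup|\hat u|\,\beta^{n-1}$ in absolute value. Let $I$ be the infimum of $X-X(0)$ over $[0,e_q]$, which is integrable by Assumption \ref{asm}(1). Letting $n\to\infty$,
\[
\nabla_\zeta(s,x)\ge-2\omega\,\E_{s,x}[e^{-q\tau}]\ge-2\omega\,\PP(|I|\ge x-a).
\]
For $a\le x\le y$, split $[x,y]$ at the points $x+j\eta$ and sum. This gives
\[
u(s,y)-u(s,x)\ge-2\omega\sum_{j\ge0}\PP(|I|\ge j\eta)\ge-2\omega\big(1+\E|I|/\eta\big).
\]
Since $|u(s,x)|\le\omega$ for $x\le a$ and $u(0,b)=C$, both claims hold with $\Delta=\omega(3+2\E|I|/\eta)$.
\end{proof}

Our test functions are
\[
w(s,x)=\frac{\tilde f(a)}q+\int_{-\infty}^xu(s,y)\,\diff y,\qquad \hat w(x)=\frac{\tilde f(a)}q+\int_{-\infty}^x\hat u(y)\,\diff y .
\]
The integrals converge by \eqref{eq:wave} and \eqref{eq:epsmono}. By \eqref{eq:Ug}, $|w(s,x)|\le K(1+|x|)^p$ and $|\hat w(x)|\le K(1+|x|)$.

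For a strategy $(R,L)$, let $l_n$ be the jump of $L$ at $T_n$, and put
\[
Y_n=Y(T_n-)-l_n,\qquad \sigma_\rho=\inf\{t\ge0:R(t)>\rho\},\quad\rho\ge0 .
\]
The next identity replaces It\^o's formula and needs no smoothness of $w$. It slices the upward control into stopping times, a device used for example in \cite{BK}. It is proved in Appendix \ref{app:identity}, and the estimates that follow it in Appendix \ref{app:apriori}.

\begin{lemma}[verification identity]\label{lem:identity}
For every admissible strategy,
\begin{multline}\label{eq:identity}
\E_{s,x}\Big[\int_0^\infty e^{-qt}\tilde f(Y(t)\vee a)\,\diff t\Big]+C|L|_q-w(s,x)\\
=\int_0^\infty\E_{s,x}\Big[e^{-q\sigma_\rho}u\big(A(\sigma_\rho),X(\sigma_\rho)+\rho-L(\sigma_\rho)\big)\Big]\diff\rho+\E_{s,x}\Big[\sum_{n\ge1}e^{-qT_n}Z_n\Big],
\end{multline}
where $Z_n=Cl_n+w(0,Y_n)-\hat w(Y_n+l_n)$.
\end{lemma}

\begin{lemma}\label{lem:apriori}
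\begin{enumerate}
\item[(1)] Every admissible strategy $\pi$ satisfies
\[
|R|_q+|L|_q+(1-\beta)\,\E_{s,x}\Big[\sum_{n\ge1}e^{-qT_n}(Y_n-b)^+\Big]\le K\big(1+|x|+J^\pi(s,x)\big).
\]
\item[(2)] The strategy $\pi_{a,b}$ is admissible and satisfies $|R|_q\le K(1+|x|)$.
\end{enumerate}
\end{lemma}

We can now state the general bound. The candidate value function below $b^*$ is
\begin{equation}\label{eq:V}
V(x)\coloneqq\frac{\tilde f(a^*)}q-\int_{a^*}^{\infty}\overline W^{(q)}(x-y)\tilde f'(y)\,\diff y-C_U\Big(x+\frac{\psi'(0+)}q\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, for each $\eta>0$ there is a constant $K$, independent of the clock, with the following property. Let $F$ be any inter-arrival law with finite mean, and let $(a^*,b^*)$ and $d$ satisfy $\mathfrak C$ and \eqref{eq:eta}. Put
\[
\mathcal E=\frac{K\varepsilon(d)}{1-\beta}.
\]
\begin{enumerate}
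\item[(1)] For all ages $s$ and all $x\in\R$,
\[
0\le v_{a^*,b^*}(s,x)-v(s,x)\le\mathcal E\,(1+|x|)^p .
\]
\item[(2)] For all ages $s$ and all $x\le b^*$,
\[
|v(s,x)-V(x)-\Omega(s,x)|\le\mathcal E\,(1+|x|)^p ,
\]
where $\Omega(s,x)\coloneqq\int_{-\infty}^x(u_{a^*,b^*}(s,y)-H_{a^*}(y))\,\diff y$ satisfies
\[
\int\Omega(s,x)\,\Fe(\diff s)=0,\qquad|\Omega(s,x)|\le K\varepsilon(b^*-x).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The definitions of $w$ and $\hat w$, together with Lemma \ref{lem:slopes}(2), give
\begin{equation}\label{eq:Z}
Z_n=\int_b^{Y_n\vee b}\big(u(0,y)-C\big)\diff y+\int_{Y_n}^{Y_n+l_n}\big(C-\hat u(y)\big)\diff y\ge-\Delta\big((Y_n-b)^++l_n\big).
\end{equation}

First apply \eqref{eq:identity} to $\pi_{a,b}$, and denote its cost \eqref{eq:J} by $J^*$. For this strategy $Y\ge a$, and both integrals in \eqref{eq:Z} vanish. At $\sigma_\rho$ we have $Y=a$ and $R\ge\rho$, so $u$ is evaluated at a point not above $a$. Lemmas \ref{lem:slopes}(1) and \ref{lem:apriori}(2) give
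\begin{equation}\label{eq:upper}
|J^*(s,x)-w(s,x)|\le\Delta|R|_q\le K\varepsilon(d)(1+|x|).
\end{equation}
In particular, $J^*(s,x)\le K(1+|x|)^p$.

Next let $\pi$ be any admissible strategy with $J^\pi(s,x)\le J^*(s,x)$. Since $a<\bar a$, we have $\tilde f\ge\tilde f(\cdot\vee a)$. Hence \eqref{eq:identity}, \eqref{eq:Z} and Lemmas \ref{lem:slopes}(1) and \ref{lem:apriori}(1) give
\[
J^\pi(s,x)-w(s,x)\ge-\Delta\Big(|R|_q+|L|_q+\E_{s,x}\sum_{n\ge1}e^{-qT_n}(Y_n-b)^+\Big)\ge-\frac{K\varepsilon(d)}{1-\beta}(1+|x|)^p .
\]
Together with \eqref{eq:upper}, this proves (1). It also shows that $\inf_\pi J^\pi(s,x)$ is within $\mathcal E(1+|x|)^p$ of $w(s,x)$. Now $w(s,x)-C_U(x+\psi'(0+)/q)=V(x)+\Omega(s,x)$, and the properties of $\Omega$ follow from \eqref{eq:wave} and \eqref{eq:epsmono}. This proves (2).
\end{proof}

\begin{corollary}\label{cor:exact}
If $\varepsilon(d)=0$ for some $0\le d<b^*-a^*$, then $\pi_{a^*,b^*}$ is optimal. This is the case for Poisson dates, and then $v=V$ on $(-\infty,b^*]$.
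\end{corollary}
\begin{proof}
Only the Poisson case needs comment. There $\varepsilon\equiv0$, so Lemma \ref{lem:identities} gives $H_{a^*}(b^*)=u_{a^*,b^*}(0,b^*)=C>0$. Hence $b^*>a^*$.
\end{proof}

\section{Frequent control opportunities}\label{sec:fast}
Fix an inter-arrival law $F$ with finite mean and multiply all inter-arrival times by $h>0$. We write $(a_h,b_h)$ for a pair satisfying $\mathfrak C$ for this clock, and $\varepsilon_h$ for its coefficient \eqref{eq:eps}.

\begin{lemma}\label{lem:conv}
As $h\downarrow0$, we have $\E[e^{\Phi_q\chi}]\to1$ and $a_h\to a_\infty$. The barriers $b_h$ stay bounded, and each of their limit points is a zero of $\Gamma_\infty(a_\infty,\cdot)$. In particular, $\liminf_{h\downarrow0}(b_h-a_h)\ge\ell_\infty$.
\end{lemma}
\begin{proof}
Almost surely, $\{t<e_q:X(t)>0\}$ contains an interval. The stationary clock has a date in any given interval with probability tending to one. Hence $c\to1$, and $\E|e^{\Phi_q\chi}-1|\to0$ by \eqref{eq:c}. Since $|H_a(x)|\le Ke^{\Phi_qx}$, it follows that $\Gamma\to\Gamma_\infty$ locally uniformly.

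By \eqref{eq:tails}, the limits of $\Gamma(a,b)$ as $b\to\pm\infty$ are uniform in small $h$ and in $a$ from compact subsets of $(a_0,\bar a]$. Therefore $\inf_b\Gamma(a,b)\to\inf_b\Gamma_\infty(a,b)$ on $(a_0,\bar a]$. These functions are non-decreasing and the limit changes sign strictly at $a_\infty$, so $a_h\to a_\infty$. The same uniformity gives the claims about $b_h$.
\end{proof}

The law $F$ has \emph{bounded mean residual life} if $\sup_s\int t\,F_s(\diff t)<\infty$. Examples are laws with bounded support, gamma laws and phase-type laws. It is \emph{spread out} if some convolution power has a non-zero absolutely continuous part.

\begin{theorem}\label{thm:rates}
Under Assumption \ref{asm}, for all sufficiently small $h$ we have $a_h<b_h$, and conclusions (1) and (2) of Theorem \ref{thm:main} hold with the following values of $\mathcal E$. The constants $K,\kappa>0$ do not depend on $h$.
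\begin{enumerate}
\item[(1)] If $\sigma>0$ and $F$ has bounded mean residual life, then $\mathcal E=Ke^{-\kappa/\sqrt h}$.
\item[(2)] If $F$ is spread out and has bounded mean residual life, then $\mathcal E=Ke^{-\kappa/\sqrt h}$ for every $X$. If in addition $X$ has bounded variation, then $\mathcal E=Ke^{-\kappa/h}$.
\item[(3)] Let the inter-arrival times equal $h$. Suppose that, for some $\alpha\in(1,2]$ and $c_\alpha>0$, $\psi(\theta)\sim c_\alpha\theta^\alpha$ as $|\theta|\to\infty$ with $\re\theta\ge0$. Then, for each fixed $d\in(0,\ell_\infty)$,
\[
\mathcal E=K\exp\Big(-d\cos\Big(\frac\pi{2\alpha}\Big)\Big(\frac{2\pi}{c_\alpha h}\Big)^{1/\alpha}\Big).
\]
In particular, $\mathcal E=K\exp(-d\sqrt{2\pi/h}/\sigma)$ whenever $\sigma>0$.
\item[(4)] Let the inter-arrival times equal $h$. If $\liminf_{\rho\downarrow0}\rho^{\alpha-2}\int_{(-\rho,0)}z^2\,\Pi(\diff z)>0$ for some $\alpha\in(0,2)$, then $\mathcal E=K\exp(-\kappa h^{-\alpha/4})$.
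\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:conv}, for each $d\in(0,\ell_\infty)$ there is $\eta>0$ such that \eqref{eq:eta} holds for all small $h$. Also $1-\beta\ge\kappa h$. A power of $h$ can be absorbed by decreasing $\kappa$, or in (3) by starting from a slightly larger $d$. It therefore suffices to estimate $\varepsilon_h(d)$ for fixed $d>0$. In (1) and (2), Markov's inequality provides $t_0$ with
\begin{equation}\label{eq:median}
\PP_{s,0}(T_1\le t_0h)\ge1/2\qquad\text{for all ages $s$ and all $h$.}
\end{equation}

(1) Write $X$ as the sum of its Brownian part and an independent process $X'$. Since $X'(t)/\sqrt t\to0$ in probability as $t\downarrow0$, the continuous density $p_t$ of $X(t)$ satisfies $p_t(\sqrt h)\ge\kappa/\sqrt h$ for $t\in[t_0h,3t_0h]$ and small $h$. By Kendall's identity \cite[Corollary VII.3]{Ber}, $\tau_y^+$ has density $(y/t)p_t(y)$. Hence $\tau\coloneqq\tau^+_{\sqrt h}$ has density at least $\kappa/h$ on $[t_0h,3t_0h]$.

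Consider the kernel $Q(s,\cdot)=\E_{s,0}[e^{-q\tau};A(\tau)\in\cdot]$. Conditioning on $T_1$ and using \eqref{eq:median},
\[
Q(s,\cdot)\ge\frac\kappa h\int_{t_0h}^{3t_0h}\PP_{s,0}(A(t)\in\cdot)\,\diff t\ge\frac\kappa{2h}\int_{t_0h}^{2t_0h}\PP(A(t)\in\cdot)\,\diff t .
\]
The last measure does not depend on $s$, and its mass $\kappa'=\kappa t_0/2$ does not depend on $h$. All the measures $Q(s,\cdot)$ have the same mass, which is at most one. As in Doeblin's argument, $Q$ therefore contracts signed measures of mass zero by the factor $1-\kappa'$ in total variation. Also, $\Fe Q$ is a multiple of $\Fe$. Apply $Q^n$ to $\delta_s-\Fe$, and recall that $B$ has conditional law $F_A$ given the past. This gives $\varepsilon_h(n\sqrt h)\le2(1-\kappa')^n$. Take $n=\lfloor d/\sqrt h\rfloor$ and use \eqref{eq:epsmono}.

(2) Iterating \eqref{eq:median} gives $\PP_{s,0}(T_1>nt_0h)\le2^{-n}$. In particular, $F$ has an exponential moment. For a spread-out law with an exponential moment, the law of $B(t)$ started from a renewal converges to $\Fe$ exponentially fast in total variation \cite[Section VII.2]{Asm}. Conditioning on $T_1$, we see that for the scaled clock this distance is at most $Ke^{-\kappa t/h}$, uniformly in the initial age. By \eqref{eq:passage},
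\[
\varepsilon_h(d)\le K\,\E\big[e^{-(q+\kappa/h)\tau_d^+}\big]=Ke^{-d\,\Phi(q+\kappa/h)}.
\]
For large $\theta$ we have $\psi(\theta)\le K\theta^2$, so $\Phi(z)\ge\kappa\sqrt z$ for large $z$. In the bounded variation case $\psi(\theta)\le\delta\theta$, so $\Phi(z)\ge z/\delta$.

(3) Now $B(t)=-s-t$ modulo $h$, and $\Fe$ is uniform. By \eqref{eq:passage}, the $k$th Fourier coefficient of the measure $\E_{s,0}[e^{-q\tau_d^+};B(\tau_d^+)\in\cdot]$ has modulus $e^{-d\re\Phi(q+2\pi ik/h)}$. Hence
\begin{equation}\label{eq:fourier}
\varepsilon_h(d)\le2\sum_{k\ge1}e^{-d\re\Phi(q+2\pi ik/h)}.
\end{equation}
Let $\lambda\to\infty$ in the identity $\psi(\Phi(q+i\lambda))=q+i\lambda$. Then $|\Phi(q+i\lambda)|\to\infty$, and so $\Phi(q+i\lambda)^\alpha\sim i\lambda/c_\alpha$. Since $|\arg\Phi|<\pi/2$, we obtain
\[
\re\Phi(q+i\lambda)\sim\cos\big(\pi/(2\alpha)\big)(\lambda/c_\alpha)^{1/\alpha}.
\]
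Inserting this into \eqref{eq:fourier} proves the claim. If $\sigma>0$, dominated convergence shows that the hypothesis holds with $\alpha=2$ and $c_2=\sigma^2/2$.

(4) Write $\Phi(q+i\lambda)=x+iy$, with $\lambda$ large. Since $x\ge\Phi_q$, we have $\lambda\le|\psi(x+iy)|\le K(x^2+y^2)$. If $x\ge|y|$, then $x\ge\kappa\sqrt\lambda$. Otherwise $|y|\ge\kappa\sqrt\lambda$, and the equation $\re\psi(x+iy)=q$ gives
\[
Kx^2\ge\psi(x)\ge\int e^{xz}(1-\cos yz)\,\Pi(\diff z)\ge\kappa y^2\int_{(-1/|y|,0)}z^2\,\Pi(\diff z)\ge\kappa|y|^\alpha .
\]
In both cases $x\ge\kappa\lambda^{\alpha/4}$, and \eqref{eq:fourier} applies.
\end{proof}

The proof bounds $\varepsilon_h(d)$ for every fixed $d>0$. Thus, in all four cases, $\Omega(s,x)$ is also smaller than every power of $h$ when $x$ stays a fixed distance below $b_h$. There $V$ alone approximates the value function at every age.

\begin{remark}[exact solutions for non-Poisson dates]
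Let buyers arrive at Poisson rate $r$. Let outages of length $1$ begin at an independent Poisson rate $\lambda>0$. The arrivals that fall outside all outages form a renewal process with finite mean. It is not Poisson, since its renewal density is $re^{-\lambda(t\wedge1)}$.

After scaling by $h$, the dates later than time $h$ depend only on buyers and outages that appear after time $0$. Hence $B(t)$ has the same law for all $t\ge h$ and all initial ages, and this law must be $\Fe$. If $X$ has bounded variation, then $\tau_d^+\ge d/\delta$, so $\varepsilon_h(\delta h)=0$. By Lemma \ref{lem:conv} and Corollary \ref{cor:exact}, $\pi_{a_h,b_h}$ is exactly optimal for all small $h$.
\end{remark}

\begin{remark}
Suppose that the inter-arrival times are constant and $X$ is a drift minus a compound Poisson process. Then $\tau_d^+$ has an atom and $\varepsilon_h(d)$ does not tend to zero. Our results give no rate in this case.
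\end{remark}

\section{Example}\label{sec:example}
Let $X$ be a Brownian motion with drift and volatility $\sigma>0$, and let $f(x)=x^2$. Then $\bar a=-qC_U/2$. Let $\Phi_q$ and $-\xi<0$ be the roots of $\psi=q$, so that $W^{(q)}(x)=(e^{\Phi_qx}-e^{-\xi x})/\psi'(\Phi_q)$ for $x\ge0$. For $a\le b$, direct integration gives
\begin{equation}\label{eq:closed}
\begin{split}
\Gamma(a,b)&=C+\frac{2}{\psi'(\Phi_q)}\big(G_{\Phi_q}(a,b)-G_{-\xi}(a,b)\big),\\
G_\theta(a,b)&\coloneqq\Big(\frac{a-\bar a}\theta+\frac1{\theta^2}\Big)e^{\theta(b-a)}\,\E[e^{\theta\chi}]-\frac{b+\E[\chi]-\bar a}\theta-\frac1{\theta^2}.
\end{split}
\end{equation}
The clock enters only through the three numbers $\E[\chi]$, $\E[e^{-\xi\chi}]$ and $\E[e^{\Phi_q\chi}]$. All three are given by \eqref{eq:spitzer}, the last as the limit $\theta\downarrow-\Phi_q$. For constant inter-arrival times, each term of that series is an elementary Gaussian integral.

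For this model we can measure how much the true value function depends on the age. The proof is in Appendix \ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
In this example, let the inter-arrival times equal $h$. For every $x\in(a_\infty,b_\infty)$,
\[
\lim_{h\downarrow0}\sqrt h\,\log\sup_{s,s'\in[0,h)}|v(s,x)-v(s',x)|=-\frac{\sqrt{2\pi}}\sigma\,(b_\infty-x).
\]
\end{proposition}

Consequently, at such $x$, no age-independent formula approximates $v(\cdot,x)$ uniformly with a better exponent than $V(x)$ does. As $x\downarrow a_\infty$, the exponent approaches the one in Theorem \ref{thm:rates}(3). We do not claim that this exponent is optimal for the loss $v_{a^*,b^*}-v$.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:apriori}}\label{app:apriori}
(1) Since $\tilde f\ge0$, we have $C|L|_q\le J^\pi$. Since also $\tilde f'(\infty)>qC$, we have $qCy^+\le\tilde f(y)+K$ for all $y$, and so
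\begin{equation}\label{eq:Yplus}
\E_{s,x}\Big[\int_0^\infty e^{-qt}Y(t)^+\,\diff t\Big]\le K(1+J^\pi).
\end{equation}
With \eqref{eq:balance}, this bounds $|R|_q$.

Let $X^*(t)=\sup_{t'\le t}|X(t')-x|$, which satisfies $\E[X^*(t)]\le K(1+t)$. There is no downward control between dates, so $(Y_n-b)^+\le Y(t)^++|b|+2X^*(t)$ for $t\in[T_n,T_{n+1})$. Also,
\[
\E_{s,x}\Big[\int_{T_n}^{T_{n+1}}qe^{-qt}\,\diff t\,\Big|\,\mathcal F(T_n)\Big]=(1-\beta)e^{-qT_n}.
\]
Multiply by $(Y_n-b)^+$, sum over $n$, and use \eqref{eq:Yplus}.

(2) Since $b-a\ge\eta$, there is a convex $C^2$ function $\vartheta\ge0$ with $\vartheta'=-1$ on $(-\infty,a]$, $\vartheta=0$ on $[b,\infty)$, and $\vartheta''\le K$. If $\mathcal L$ is the generator of $X$, then $(\mathcal L-q)\vartheta\le K$, because $\E|X(1)|<\infty$. Under $\pi_{a,b}$, downward control leaves $\vartheta(Y)$ unchanged, while upward control lowers it by the amount applied. It\^o's formula and localization give $|R|_q\le\vartheta(x)+K/q$.

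Then $L\le X+R-a$ gives $|L|_q<\infty$. Finally, $a\le Y(t)\le x\vee a+X(t)-\inf_{[0,t]}X$. At time $e_q$ the last difference is exponentially distributed, so the running cost is integrable. \qed

\subsection{Proof of Lemma \ref{lem:identity}}\label{app:identity}
Write $f_a=\tilde f(\cdot\vee a)$. Integrating \eqref{eq:onestep}, with $\tau=\infty$, over starting points in $(-\infty,x]$ gives
\begin{equation}\label{eq:wstep}
w(s,x)=\E_{s,x}\Big[\int_0^{T_1}e^{-qt}f_a(X(t))\,\diff t+e^{-qT_1}\hat w(X(T_1))\Big].
\end{equation}
Pathwise, we have
\begin{align*}
f_a(X(t)+R(t))-f_a(X(t))&=\int_0^\infty g(X(t)+\rho)1_{\{\sigma_\rho\le t\}}\,\diff\rho,\\
\hat w(X(T_1)+R(T_1-))-\hat w(X(T_1))&=\int_0^\infty\hat u(X(T_1)+\rho)1_{\{\sigma_\rho<T_1\}}\,\diff\rho .
\end{align*}
The functions $g$ and $\hat u$ are bounded below, and $\int_0^\infty\E_{s,x}[e^{-q\sigma_\rho}]\,\diff\rho=|R|_q<\infty$, so Fubini's theorem applies. Almost surely, $X$ does not jump at a date. Using \eqref{eq:wstep}, the strong Markov property at $\sigma_\rho$, and \eqref{eq:onestep} with $\tau=\infty$, we obtain
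\begin{multline*}
\E_{s,x}\Big[\int_0^{T_1}e^{-qt}f_a(Y(t))\,\diff t+e^{-qT_1}\hat w(Y(T_1-))\Big]\\
=w(s,x)+\int_0^\infty\E_{s,x}\big[e^{-q\sigma_\rho}u(A(\sigma_\rho),X(\sigma_\rho)+\rho);\,\sigma_\rho<T_1\big]\,\diff\rho .
\end{multline*}
Conditionally on $\mathcal F(T_n)$, the same identity holds on $[T_n,T_{n+1})$ with initial state $(0,Y_n)$. A jump of $R$ at $T_n$ is counted in this interval. Summing over the first $N$ intervals yields
\begin{multline*}
\E_{s,x}\Big[\int_0^{T_N}e^{-qt}f_a(Y(t))\,\diff t+C\sum_{n=1}^{N-1}e^{-qT_n}l_n+e^{-qT_N}\hat w(Y(T_N-))\Big]-w(s,x)\\
=\int_0^\infty\E_{s,x}\big[e^{-q\sigma_\rho}u\big(A(\sigma_\rho),X(\sigma_\rho)+\rho-L(\sigma_\rho)\big);\,\sigma_\rho<T_N\big]\,\diff\rho+\E_{s,x}\Big[\sum_{n=1}^{N-1}e^{-qT_n}Z_n\Big].
\end{multline*}
Because $\hat w$ grows at most linearly,
\[
e^{-qT_N}|\hat w(Y(T_N-))|\le K\int_{T_N}^\infty e^{-qt}\big(1+|x|+X^*(t)+R(t)+L(t)\big)\,\diff t ,
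\]
and this tends to zero in $L^1$ by admissibility. The integrands on the right-hand side of the identity have integrable negative parts, by Lemma \ref{lem:slopes}(1), the pathwise inequality \eqref{eq:Z}, and Lemma \ref{lem:apriori}(1). We may therefore let $N\to\infty$ by monotone convergence. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
Write $(a,b)=(a_h,b_h)$, and put $\Psi(y)=\Phi_q^{-1}\partial_y\Gamma(a,y)-\Gamma(a,y)$, so that $\Psi(b)=0$. By \eqref{eq:closed}, for $y\ge a$,
\[
\Psi(y)=\alpha_0+\alpha_1y+\alpha_2e^{-\xi(y-a)},
\]
where $\alpha_2>0$ because $a<\bar a$. By Lemma \ref{lem:conv}, these coefficients converge to those of the corresponding function $\Psi_\infty$ built from $\Gamma_\infty(a_\infty,\cdot)$. The function $\Psi_\infty$ is convex on $[a_\infty,\infty)$, equals $-C$ at $a_\infty$, and vanishes at each zero of $\Gamma_\infty(a_\infty,\cdot)$. So $b_\infty$ is the only such zero, and $\Psi_\infty'(b_\infty)>0$. Hence $b\to b_\infty$ and $\Psi'(b)\to\Psi_\infty'(b_\infty)$, and $\Psi''$ is bounded on $[b,\infty)$ uniformly in small $h$.

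Apply Theorem \ref{thm:rates}(3) with $b_\infty-x<d<\ell_\infty$. It shows that it suffices to prove the claim with $\Omega$ in place of $v$. The upper bound then follows from $|\Omega(s,x)|\le K\varepsilon_h(b-x)$ and \eqref{eq:fourier}.

For the lower bound we compute a Fourier coefficient. Let $j=u(0,\cdot)-\hat u$, which vanishes on $(-\infty,b]$. Iterating \eqref{eq:onestep} with $\tau=\infty$ gives, for $t\in(0,h]$,
\begin{equation}\label{eq:series}
u(h-t,y)=Ug(y)-\sum_{n\ge0}e^{-q(t+nh)}\,\E\big[j(y+X(t+nh))\big].
\end{equation}
Put $z=q+2\pi i/h$ and $\theta=\Phi(z)$, and let $\hat\jmath=\int_0^\infty e^{-\theta y}j(b+y)\,\diff y$. The $z$-resolvent of $X$ has density $e^{-\theta y}/\psi'(\theta)$ for $y>0$. Multiply \eqref{eq:series} by $e^{-2\pi it/h}$, and integrate over $t\in(0,h]$ and then over $y\le x$. Since $x\le b$ for small $h$,
\begin{equation}\label{eq:mode}
\int_0^he^{-2\pi it/h}\,\Omega(h-t,x)\,\diff t=-\frac{e^{-\theta(b-x)}}{\theta\,\psi'(\theta)}\,\hat\jmath .
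\end{equation}

It remains to bound $\hat\jmath$ from below. By the Wiener--Hopf factorization for random walks \cite{Spi}, the law $(1-\beta)\sum_{n\ge0}\beta^n\PP(X(nh)\in\cdot)$ is that of $M+M^-$, where $M^-\le0$ is independent of $M$. Put $\tilde\jmath(y)=\E[j(y+M^-)]/(1-\beta)$, and recall that $G=Ug-C$. For $y\ge b$ we have $u(0,y)=C+j(y)$, so \eqref{eq:series} with $t=h$ becomes
\[
G(y)=\E[\tilde\jmath(y+M)],\qquad y\ge b .
\]
By \eqref{eq:D} and \eqref{eq:ladder}, $D=(1-\varrho)\tilde\jmath$ on $[b,\infty)$. By Lemma \ref{lem:identities}(2), this means $\Psi=\tilde\jmath$ on $[b,\infty)$. Taking Laplace transforms and integrating by parts twice,
\[
\frac{\E[e^{\theta M^-}]}{1-\beta}\,\hat\jmath=\int_0^\infty e^{-\theta y}\Psi(b+y)\,\diff y=\frac{\Psi'(b)+O(1/\re\theta)}{\theta^2}.
\]
Here $|\E[e^{\theta M^-}]|\le1$ and $1-\beta\sim qh$, while $|\theta|$ and $|\psi'(\theta)|$ are $O(h^{-1/2})$. Hence $|\hat\jmath|\ge\kappa h^2$, and \eqref{eq:mode} gives
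\[
\sup_{s,s'}|\Omega(s,x)-\Omega(s',x)|\ge\kappa h^2e^{-(b-x)\re\theta}.
\]
Since $\re\theta\sim\sqrt{2\pi/h}/\sigma$ and $b\to b_\infty$, the proof is complete. \qed

\end{document}
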